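\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\DontPrintSemicolon

\newcommand{\Ent}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Unif}{\textnormal{Uniform}}
\newcommand{\HalfP}{\textnormal{HalfPoisson}}

\title{Entropic Generation of Sparse Binary Words Without Recycling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodini and Durand showed that, when $k\sim n^\beta$ for a fixed $\beta\in(0,1)$, a uniform binary word of length $n$ and Hamming weight $k$ can be generated in expected linear time with almost the entropic number of random bits.
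Their proof and its later refinements rest on recycling random bits.
We give a short, self-contained proof that recycles nothing: throw a Poisson number of points into each of $2k$ blocks, then correct the weight.
In the same regime, this takes $O(n)$ bit operations and $\log_2\binom nk+O(k)$ random bits on average.
\end{abstract}

\section{Introduction}

Drawing a uniform binary word of length $n$ with $k$ ones, that is, a uniform $k$-subset of $[n]:=\{0,\dots,n-1\}$, is a basic task in random generation.
Besides time, it uses a second resource, random bits.
An exact generator needs on average at least $\Ent:=\log_2\binom nk$ fair bits~\cite{KY}, and it is called \emph{first order entropic} if it uses $\Ent+o(\Ent)$.
The partial Fisher--Yates shuffle exceeds the lower bound by about $\log_2k!$ bits, because it also chooses an order on the ones.
In the \emph{polynomially sparse regime}, where $k\sim n^\beta$ for a fixed $\beta\in(0,1)$, this excess has the same order as $\Ent$.

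All costs below are expected costs.
Time is counted in bit operations: arithmetic is done by schoolbook methods, a memory access costs the length of its address and content, and writing out $0^n$ costs $O(n)$.
Our time bounds therefore also hold with unit-cost word operations.

Bodini and Durand~\cite{BD1} recover the excess by converting the order of the ones back into fair bits.
In the polynomially sparse regime they obtain two generators that run in time $O(n)$.
\begin{enumerate}
\item[(A)] The first uses $\Ent+O(k)$ bits, after subtracting the bits that it hands back at the end~\cite[Thm.~2]{BD1}.
\item[(B)] The second, their main result, hands nothing back. For any fixed integer $l\ge0$, it uses $\frac{1-\beta}{1-\beta^{l+1}}\,k\log_2n+O(k)$ bits. For large $l$, this is within a factor $1+\varepsilon$ of $\Ent$~\cite[Thm.~3]{BD1}.
\end{enumerate}

More direct forms of recycling are now known.
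Zhang~\cite{Zhang} recycles the rank of each draw in Floyd's subset sampler.
Bodini and Durand~\cite[Thm.~4.1]{BD2} analyze this rule for $k<n^{3/4}$.
Combining it with a second generator for denser words, they reach $(1+O(1/\log n))\Ent$ bits in $O(n)$ bit operations for all $1\le k<n$~\cite[Cor.~2.5]{BD2}.
One can also draw the letters one by one with the recycling sampler of Draper and Saad~\cite{DS}, which gives $\Ent+O(\log n)$ bits in $O(n)$ word operations.
These methods all carry a pool of leftover randomness from one draw to the next.
One has to prove that the pool stays uniform and independent of the other retained data, and then bound the entropy that it loses.
Rank recycling also needs a bijection for the ranks and a data structure to compute them.

\subsection*{Our Contribution}

We prove the guarantees (A) and (B) together, with a single generator that reads $\Ent+O(k)$ bits in the polynomially sparse regime and hands nothing back.
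This bound also follows from~\cite{BD2}; our contribution is the simpler proof.
Every draw uses fresh bits, so there is no pool to analyze.
Uniformity follows from symmetry, and the cost follows from the mean and variance of one binomial variable.
We use no result of the works above, and we prove the two elementary samplers that we need.

The idea is to avoid generating an order on the ones in the first place.
We cut the word into $2k$ blocks and visit them from left to right.
A point thrown into the current block costs only its offset, which is about $\log_2(n/k)$ bits.
If each block receives a Poisson number of points with mean $1/2$, the letters of the word are exactly independent and identically distributed.
The weight is then so close to $k$ that it can be corrected naively.

The ingredients are classical.
The closest earlier algorithm is that of Ahrens and Dieter~\cite{AD} (see also~\cite[\S2]{Sanders}), which draws a Bernoulli sample by geometric skips, computed in real arithmetic, and deletes the surplus.
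\textsc{MergeShuffle}~\cite{Merge} also corrects a word of independent letters, and Brown and Bromberg~\cite{BB} correct independent Poisson counts to obtain a multinomial vector.
Describing a subset by block counts and offsets is the principle of Elias--Fano coding~\cite{Elias}, and it appears in a subset generator of Nijenhuis and Wilf~\cite{NW}.
What we add is the observation that Poisson blocks make the sample-and-correct scheme exact and entropic with fair bits and small integers alone.

Section~\ref{sec:existing} recalls the two samplers.
Section~\ref{sec:scatter} studies the scattering of points into blocks.
Section~\ref{sec:main} gives the generator and proves the theorem.

\section{Existing Samplers}\label{sec:existing}

\subsection{Uniform Integers}

The procedure $\Unif(m)$ is the interval algorithm~\cite{HH}.
It reads fair bits as the binary digits of a uniform real $U\in[0,1)$, and returns $\lfloor mU\rfloor$ as soon as the digits read determine it.

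\begin{lemma}\label{lem:unif}
For $m\ge1$, $\Unif(m)$ returns a uniform element of $[m]$.
On average it reads at most $\log_2m+3$ bits and takes time $O(\log^2(2m))$.
\end{lemma}

\begin{proof}
The integer $\lfloor mU\rfloor$ is uniform on $[m]$.
After $t$ bits, $U$ is confined to an interval $[a2^{-t},(a+1)2^{-t})$.
A further bit is needed only if this interval contains one of $\frac1m,\dots,\frac{m-1}m$, which has probability at most $q_t:=\min(1,m2^{-t})$.
The expected number of bits is thus at most $\sum_{t\ge0}q_t\le\lceil\log_2m\rceil+2$.
The stopping test is $\lfloor ma/2^t\rfloor=\lfloor(ma+m-1)/2^t\rfloor$.
Updating $ma$ and performing this test costs $O(t+\log(2m))$, and $\sum_tq_t\,(t+\log(2m))=O(\log^2(2m))$.
\end{proof}

\subsection{Poisson Variables}

Algorithm~\ref{alg:poisson} is a form of the von Neumann schema of Flajolet, Pelletier and Soria~\cite{FPS}.

\begin{algorithm}[htbp]
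\caption{HalfPoisson$()$}\label{alg:poisson}
$j\leftarrow0$\;
\While{\textnormal{RandomBit}$()=1$}{
  $j\leftarrow j+1$\;
  \lIf{$\Unif(j)\ne0$}{$j\leftarrow0$}
}
\Return{$j$}\;
\end{algorithm}

\begin{lemma}\label{lem:poisson}
$\HalfP()$ returns a Poisson variable of mean $1/2$.
On average it reads at most $6$ bits and takes time $O(1)$.
\end{lemma}

\begin{proof}
Each loop test stops the algorithm with probability $1/2$, so there are $2$ tests on average.
Let $v_j$ be the expected number of tests made with counter value $j$.
A value $j\ge1$ can only be reached from $j-1$, and this transition has probability $\frac1{2j}$, so $v_j=v_{j-1}/(2j)$.
The output is $j$ with probability $v_j/2$, which is therefore proportional to $2^{-j}/j!$.

The $i$-th pass through the loop occurs with probability $2^{-i}$ and calls $\Unif(j)$ with $j\le i$.
By Lemma~\ref{lem:unif} and $\log_2i\le i-1$, the expected number of bits is at most $2+\sum_{i\ge1}2^{-i}(i+2)=6$.
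The expected time is $O\bigl(\sum_{i\ge1}2^{-i}\log^2(2i)\bigr)=O(1)$.
\end{proof}

\section{Scattering Points into Blocks}\label{sec:scatter}

From now on $1\le k\le n/2$, and we identify a word with the set $S\subseteq[n]$ of the positions of its ones.
Algorithm~\ref{alg:scatter} covers $[n]$ with $2k$ blocks of length $m=\lceil n/(2k)\rceil$.
Repeated points and points that fall outside $[n]$ are ignored.

\begin{algorithm}[htbp]
\caption{Scatter$(n,k)$}\label{alg:scatter}
$m\leftarrow\lceil n/(2k)\rceil$, \quad $S\leftarrow\emptyset$\;
\For{$b\leftarrow0$ \KwTo $2k-1$}{
  $J\leftarrow\HalfP()$\;
  \For{$i\leftarrow1$ \KwTo $J$}{
    $x\leftarrow bm+\Unif(m)$\;
    \lIf{$x<n$}{$S\leftarrow S\cup\{x\}$}
  }
}
\Return{$S$}\;
\end{algorithm}

\begin{lemma}\label{lem:scatter}
The set $S$ returned by \textnormal{Scatter}$(n,k)$ contains each element of $[n]$ independently, with the same probability.
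Its size $N$ satisfies
\[
\E|N-k|\le\sqrt k+3k^2/n .
\]
\end{lemma}

\begin{proof}
The numbers of points thrown on the $m$ positions of a block have joint generating function
\[
\E\Bigl[\Bigl(\frac{z_1+\dots+z_m}m\Bigr)^{J}\Bigr]
=\exp\Bigl(\frac{z_1+\dots+z_m}{2m}-\frac12\Bigr)
=\prod_{i=1}^m e^{(z_i-1)/(2m)} .
\]
They are thus independent Poisson variables of mean $\frac1{2m}$.
Distinct blocks are independent, so each element of $[n]$ belongs to $S$ independently with probability $p=1-e^{-1/(2m)}$.

We have $\frac y{1+y}\le1-e^{-y}\le y$ for $y\ge0$, and $n/k\le2m\le n/k+2$.
Hence
\[
k\ \ge\ \frac n{2m}\ \ge\ np\ \ge\ \frac n{2m+1}\ \ge\ \frac k{1+3k/n}\ \ge\ k-\frac{3k^2}n .
\]
The variable $N$ is binomial, with mean $np$ and variance at most $np\le k$.
Therefore $\E|N-k|\le\E|N-np|+(k-np)\le\sqrt k+3k^2/n$.
\end{proof}

\section{Entropic Sampling Without Recycling}\label{sec:main}

Algorithm~\ref{alg:main} corrects the weight one element at a time.
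Throughout, $S$ is stored both as a binary word and as an unordered array of its elements.
To delete a uniform element, we draw an index with $\Unif(|S|)$, clear the corresponding letter, and move the last entry of the array to that index.

\begin{algorithm}[htbp]
\caption{ScatterAndCorrect$(n,k)$}\label{alg:main}
\Input{Integers $n,k$ with $1\le k\le n/2$}
\Output{A uniform binary word of length $n$ and Hamming weight $k$}
\BlankLine
$S\leftarrow\textnormal{Scatter}(n,k)$\;
\lWhile{$|S|<k$}{$S\leftarrow S\cup\{\Unif(n)\}$}
\lWhile{$|S|>k$}{delete a uniform element of $S$}
\Return{\textnormal{the word of} $S$}\;
\end{algorithm}

\begin{theorem}\label{thm:main}
For $1\le k\le n/2$, Algorithm~\ref{alg:main} returns a uniform binary word of length $n$ and Hamming weight $k$.
Its expected time is $O(n+k\log^2n)$, and its expected number of random bits is at most
\begin{equation}\label{eq:bits}
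\log_2\binom nk+15k+2\Bigl(\sqrt k+\frac{3k^2}n\Bigr)(\log_2n+3).
\end{equation}
In particular, if $k\sim n^\beta$ for a fixed $\beta\in(0,1)$, the expected time is $O(n)$ and the expected number of random bits is at most
\[
\log_2\binom nk+O(k)=(1-\beta)\,k\log_2n+O(k).
\]
\end{theorem}

\begin{proof}
\textbf{Uniformity:}
By Lemma~\ref{lem:scatter}, the law of $S$ after the first line is invariant under all permutations of $[n]$.
The two loops treat all positions alike, so they preserve this invariance.
They terminate almost surely, as shown next, with $|S|=k$.
The only invariant law on $k$-subsets is the uniform one.

\textbf{Bit Complexity:}
Each call to a sampler reads fresh bits, so Lemmas~\ref{lem:unif} and~\ref{lem:poisson} bound its expected cost conditionally on the past.
It therefore suffices to count calls.

Scatter makes $2k$ calls to $\HalfP$ and, on average, $k$ calls to $\Unif(m)$.
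Since $m\le n/k$ and $(n/k)^k\le\binom nk$, its expected number of bits is at most
\[
12k+k(\log_2m+3)\le\log_2\binom nk+15k .
\]
In the first loop $|S|<n/2$, so each draw enlarges $S$ with probability at least $1/2$.
In the second loop each draw shrinks $S$.
The two loops thus make on average at most $2\,\E|N-k|\le2(\sqrt k+3k^2/n)$ draws, each from a range of size at most $n$.
This gives~\eqref{eq:bits}.

\textbf{Time Complexity:}
Initializing the word costs $O(n)$.
Since $\sqrt k+3k^2/n=O(k)$, there are $O(k)$ calls on average.
Each costs $O(\log^2n)$ on average, including the arithmetic and the update of $S$ that go with it.

\textbf{Polynomially Sparse Regime:}
If $k\sim n^\beta$, then $k\le n/2$ for large $n$.
Moreover $k\log^2n=o(n)$, and both $\sqrt k\log n$ and $(k^2/n)\log n$ are $o(k)$.
Finally, $(n/k)^k\le\binom nk\le(en/k)^k$ gives $\log_2\binom nk=(1-\beta)k\log_2n+O(k)$.
\end{proof}

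\begin{remark}
Theorem~\ref{thm:main} gives the guarantee \textnormal{(A)} without subtracting any returned bits.
Since $1-\beta\le\frac{1-\beta}{1-\beta^{l+1}}$, it also gives the guarantee \textnormal{(B)} for all $l$ at once.
The generator is first order entropic in the polynomially sparse regime, and it needs to know neither $\beta$ nor a tolerance $\varepsilon$.
\end{remark}

\section{Conclusion}

In the polynomially sparse regime, first order entropic generation of binary words in linear time needs no recycling.
It is enough to scatter Poisson points block by block and to correct the weight.

Recycling still gives more in two respects.
It achieves a smaller second order term than~\eqref{eq:bits}, and it yields first order entropic generators for weights that our bound does not cover, such as $k=\Theta(n)$~\cite{BD2,DS}.
Neither is needed for the guarantees (A) and (B).

\end{document}
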